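\documentclass{amsart}

\usepackage{amssymb,amsthm,enumitem}
\usepackage[round,comma]{natbib}
\usepackage[margin=1.3in]{geometry}

\newcommand{\model}{\mathcal{M}}
\newcommand{\SBIC}{\mathrm{sBIC}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Y}{\mathbf{Y}_n}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\off}{off}
\DeclareMathOperator{\vol}{vol}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\title[Occam's razor in Bayesian factor analysis]{Occam's razor in
Bayesian factor analysis without genericity assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

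\begin{document}

\begin{abstract}
The singular Bayesian information criterion tracks the marginal
likelihood when the true distribution is a generic member of its model.
We study what happens at all other distributions in Gaussian factor
analysis with $p$ variables and $k$ true factors. Our priors have a
positive continuous density for the unconstrained loading matrix. The
error variances have either a positive continuous density on
$[0,\infty)$ or an inverse gamma distribution. If $p\ge 2k+2$, the
posterior distribution of the number of factors is strongly consistent
at every covariance matrix, identified or not. If $p\ge 2k+l+2$, the
Bayes factor of $l>k$ against $k$ factors has exact order
$n^{-(l-k)(p-k)/4}$ at every covariance matrix. This holds although,
as $k$ and $p$ vary, the learning coefficient of the true model
reproduces, up to a shift, that of any polynomial singularity. Both
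conditions on $p$ are sharp up to $O(\sqrt k)$. In particular, there
are covariance matrices with $k>p/2$ at which the true model is globally
identified and regular, and yet its posterior probability tends to zero
almost surely under every prior in our class. Hence no information
criterion for factor analysis can be both consistent and Bayesian for
all $p$ and all covariance matrices.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Bayesian model choice is commonly credited with a built-in Occam's
razor: of two nested models that both contain the true distribution,
the marginal likelihood eventually prefers the smaller one. For regular
models this follows from the expansion of \cite{Schwarz}, in which each
parameter costs $\frac12\log n$. For singular models, half the
parameter count is replaced by a learning coefficient \citep{Watanabe}.
This coefficient depends on the true distribution, and nothing in its
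definition forces it to grow with the model.

\cite{DP} turned this theory into a method. They noted that the
learning coefficient of a model is constant at the generic points of
each submodel, and they built the singular Bayesian information
criterion ($\SBIC$) from these generic values. Assuming that the values
increase with model size, they proved two theorems. The criterion is
consistent, and for this the true distribution need not be generic. It
is also Bayesian, meaning that it stays within $O_p(1)$ of the
log-marginal likelihood, and for this the true distribution must be
generic. Two questions remain at a non-generic distribution. Does
$\SBIC$ still describe the posterior model probabilities? Are these
probabilities consistent at all?

We address both questions for factor analysis, one of the main examples
of \cite{DP}. Here the non-generic covariance matrices include those
that applied work has in mind, with zero loadings, factors that have
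few indicators, or variables that are unrelated to the rest.

\begin{example}
\label{ex:intro}
Suppose that exactly two of $p\ge3$ variables are correlated. One
factor suffices, but only the product of its two nonzero loadings is
identified. The one-factor model then has learning coefficient
$p-\frac12$ in place of the generic value $p$, so $\SBIC$ misses its
log-marginal likelihood by $\frac12\log n$. The two-factor model also
profits from the lack of identification. The question is which of the
two profits more.

The larger model can profit more. In Section~\ref{sec:failure} we
construct a covariance matrix of $20$ variables that requires $14$
factors. The $14$-factor solution is unique up to rotation and regular,
and its learning coefficient is $104.5$. Elsewhere in the parameter
space there is a seven-dimensional family of $15$-factor solutions,
which pushes the learning coefficient of the $15$-factor model down to
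at most $104$. The Bayes factor in favor of the superfluous factor
therefore tends to infinity.
\end{example}

Let $\Sigma_0$ be an arbitrary covariance matrix of $p$ variables that
requires exactly $k$ factors. For the priors specified in
Section~\ref{sec:background}, and with $p$ fixed as $n\to\infty$, we
prove the following.
\begin{enumerate}[label=(\alph*)]
\item If $p\ge 2k+2$, the posterior probability of $k$ factors tends to
  one almost surely (Theorem~\ref{thm:consistent}).
\item If $l>k$ and $p\ge 2k+l+2$, the Bayes factor of $l$ against $k$
  factors has exact order $n^{-(l-k)(p-k)/4}$
  (Theorem~\ref{thm:rate}). Differences of $\SBIC$ scores then equal
  log-Bayes factors up to $O_p(1)$, provided that $\Sigma_0$ is not a
  limit of matrices with fewer factors.
\item Statements (a) and (b) become false when their bounds on $p$ are
  lowered by $O(\sqrt k)$, even if the true model is identified and
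  regular (Theorem~\ref{thm:failure}).
\item The learning coefficient of the true model follows no simple
  rule. Up to an explicit shift, the coefficient of every polynomial
  singularity occurs for some $k$ and all large $p$
  (Theorem~\ref{thm:universal}).
\end{enumerate}
Roughly speaking, the comparison of $k$ and $k+1$ factors has three
regimes. For $k/p<1/3$ the Bayes factor has its generic rate
everywhere. For $1/3<k/p<1/2$ it always points to the right model, but
it may do so more slowly. For $k/p>1/2$ it can point to the wrong model.

Earlier work does not settle these points. When the $k$-factor model is
not of full dimension, the theorem of \cite{Doob} gives consistency at
almost every parameter value, and it is silent about any given one.
\cite{DGKLSW} study learning coefficients in factor analysis by
algebraic methods and obtain a general upper bound as well as exact
values in particular cases. The exponent in (b) is the one suggested by
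their bound and by the table for $p=6$ in \cite{DP}. What is new is its
validity at every covariance matrix. \cite{DMW} treat the related model
of probabilistic principal components. \cite{NH} prove consistency of
the ordinary BIC in factor analysis, and they caution that its target
need not be the model favored by singular Bayesian complexity. Result
(c) shows that the two can differ in a correctly specified, identified
model. The condition in (a) is within one of the bound $p\ge 2k+1$ from
the identification theorem of \cite{AR}, but we impose no condition on
the loadings.

In view of (d), results (a) and (b) cannot be obtained by listing
singularities. We instead compare the prior masses of two consecutive
models without computing either. After the preparations in
Section~\ref{sec:background}, this comparison is proved in
Section~\ref{sec:remove} and applied in Section~\ref{sec:large}.
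Sections~\ref{sec:failure} and~\ref{sec:universal} contain the
constructions for (c) and (d). Section~\ref{sec:conclusion} discusses
consequences and limitations.

\section{Background}
\label{sec:background}

Let $\Y=(Y_1,\dots,Y_n)$ be the first $n$ terms of a sequence of
independent $\mathcal N(0,\Sigma_0)$ vectors in $\R^p$, where
$\Sigma_0$ is positive definite. The model $\model_j$ with $j$ factors
consists of the covariance matrices
\[
  \Sigma=\Psi+\Lambda\Lambda^T,\qquad
  \Psi=\diag(\psi),\quad \Lambda\in\R^{p\times j}.
\]
Its parameter count, after allowing for rotations, is
$d_j=p(j+1)-\binom j2$. We compare $\model_0,\dots,\model_K$, where
$K\le p$, and give each a fixed positive prior probability. The
marginal likelihood of $\model_j$ is denoted by $L(\model_j)$.

Throughout, the prior in each model is proper and has a density with
respect to $d\psi\,d\Lambda$. On every bounded set, this density is
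assumed to lie between two positive multiples of a function
$\gamma(\psi)$. One of the following two cases holds for all models.
\begin{enumerate}[label=(P\arabic*)]
\item\label{P1} The parameter $\psi$ ranges over $[0,\infty)^p$, and
  $\gamma\equiv1$.
\item\label{P2} The parameter $\psi$ ranges over $(0,\infty)^p$, and
  $\gamma$ is a product of inverse gamma densities.
\end{enumerate}
Case~\ref{P1} covers all positive continuous densities. Case~\ref{P2}
covers independent normal loadings with inverse gamma error variances.
In both cases $\gamma$ is bounded, and on any bounded set
\begin{equation}
  \label{eq:monotone}
  \gamma(\psi)\le C\gamma(\psi')\qquad
  \text{whenever $\psi\le\psi'$ coordinatewise.}
\end{equation}
Only the induced law of $(\psi,\Lambda\Lambda^T)$ matters, so the
order-invariant triangular prior of \cite{LD} is covered as well.

The \emph{order} of $\Sigma_0$ is the smallest $k$ with
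$\Sigma_0\in\model_k$, and we assume $k\le K$. A \emph{solution} is a
pair $(\psi,S)$ with $\psi\ge0$, $S$ positive semidefinite and
$\Psi+S=\Sigma_0$. Its rank is the rank of $S$. The solutions form a
compact set. We write $\|\cdot\|$ for the operator norm. Constants $c$,
$C$, and those implied by $\lesssim$ and $\asymp$, may depend on
$\Sigma_0$ and the priors.

Let $\nu_j$ be the image of Lebesgue measure under
$\Lambda\mapsto S=\Lambda\Lambda^T$. We use two standard expressions
for it; compare \cite{Uhlig}. If $x_1>\dots>x_j>0$ are the nonzero
eigenvalues of $S$ and $dQ$ is the invariant measure on the frames of
eigenvectors, then
\begin{equation}
  \label{eq:spectral}
  \nu_j(dS)\propto\prod_{i\le j}x_i^{(p-j-1)/2}
  \prod_{i<i'\le j}(x_i-x_{i'})\;dx\,dQ .
\end{equation}
If $I$ is a set of $j$ indices with complement $J$ and $S_{II}$ is
invertible, then $S_{JJ}=S_{JI}S_{II}^{-1}S_{IJ}$ and
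\begin{equation}
  \label{eq:chart}
  \nu_j(dS)\propto\det(S_{II})^{-(p-j+1)/2}\,dS_{II}\,dS_{IJ}.
\end{equation}
Define
\[
  B(\eps)=\{(\psi,S):\|\Psi+S-\Sigma_0\|\le\eps\},\qquad
  V_j(\eps)=\int_{B(\eps)}\gamma(\psi)\,d\psi\,\nu_j(dS).
\]
The set $B(\eps)$ is bounded. Up to bounded factors, $V_j(\eps)$ is
thus the prior probability in $\model_j$ of being within $\eps$ of
$\Sigma_0$.

The first two lemmas are the form of Watanabe's theory that we need. We
include the proofs because inverse gamma densities are not analytic at
zero.

\begin{lemma}
\label{lem:volume}
For $j\ge k$ there are a number $\lambda_j>0$ and an integer $m_j\ge1$
such that
\[
  V_j(\eps)\asymp\eps^{2\lambda_j}\log(1/\eps)^{m_j-1}
  \qquad(\eps\to0).
\]
Under~\ref{P2}, the same holds with the integral restricted to
$\min_a\psi_a\ge\tau$, for some $\tau>0$. For $j<k$ we have
$V_j(\eps)=O(\eps^N)$ for every $N$.
\end{lemma}

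\begin{proof}
We use simultaneous resolution of singularities
\citep[Chap.~2]{Watanabe}. Up to a null set, it covers the relevant
compact set of parameters $(\psi,\Lambda)$, $\psi\ge0$, by finitely
many injective charts $u\in[0,1]^D$ with the following property. The
functions $\|\Sigma-\Sigma_0\|$ and $\prod_a\psi_a$ and the absolute
Jacobian determinant are within constant factors of monomials
$u^\kappa$, $u^\alpha$ and $u^\beta$, respectively. Now
\[
  \int_{[0,1]^D}1\{u^\kappa\le\eps\}\,u^\beta\,du
  \asymp\eps^{\rho}\log(1/\eps)^{m-1},
\]
where $\rho=\min\{(\beta_i+1)/\kappa_i:\kappa_i>0\}$ and $m$ is the
number of minimizers. This settles~\ref{P1}, where $V_j(\eps)=0$ for
$j<k$ and small $\eps$.

Under~\ref{P2} we have $\gamma\le C_Nu^{N\alpha}$ for every $N$. A chart
with no index such that $\kappa_i>0=\alpha_i$ therefore contributes
less than any power of $\eps$. In any other chart, take $N$ so large
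that all minimizers for the exponents $\beta+N\alpha$ have
$\alpha_i=0$. The resulting upper bound is matched on the part of the
chart where $u_i\ge1/2$ whenever $\alpha_i>0$. On that part, $\psi$ and
$\gamma$ are bounded away from zero. A chart of this second kind
contains a solution with $\psi>0$, so there is none if $j<k$. There is
one if $j\ge k$, because then $V_j(\eps)\gtrsim\eps^D$.
\end{proof}

We call $\lambda_j=\lambda_j(\Sigma_0)$ the \emph{learning coefficient}
of $\model_j$ and $m_j$ its \emph{multiplicity}.

\begin{lemma}
\label{lem:marginal}
For $j\ge k$,
\[
  \log L(\model_j)=\log P(\Y\,|\,\Sigma_0)-\lambda_j\log n
  +(m_j-1)\log\log n+O_p(1),
\]
and the remainder is $O(\log\log n)$ almost surely. For $j<k$, almost
surely $L(\model_j)/P(\Y\,|\,\Sigma_0)=O(n^{-N})$ for every $N$.
\end{lemma}

\begin{proof}
Let $\hat\Sigma=n^{-1}\sum_iY_iY_i^T$ and
$R_n=n\|\hat\Sigma-\Sigma_0\|^2$. Then $R_n=O_p(1)$, and
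$R_n=O(\log\log n)$ almost surely. The quantity
$n^{-1}\log\{P(\Y\,|\,\hat\Sigma)/P(\Y\,|\,\Sigma)\}$ is the
Kullback--Leibler divergence between $\mathcal N(0,\hat\Sigma)$ and
$\mathcal N(0,\Sigma)$. For $\hat\Sigma$ near $\Sigma_0$ it is at least
$c\min\{1,\|\Sigma-\hat\Sigma\|^2\}$. It is at most
$C\|\Sigma-\hat\Sigma\|^2$ if $\Sigma$ is near $\Sigma_0$ as well.
Hence
\[
  e^{-CR_n}V_j(n^{-1/2})\lesssim
  \frac{L(\model_j)}{P(\Y\,|\,\Sigma_0)}\lesssim
  e^{CR_n}\Big[e^{-cn}+\sum_{i\ge0:\,2^i\le\sqrt n}
  e^{-c4^i}V_j(2^in^{-1/2})\Big].
\]
The claims follow from Lemma~\ref{lem:volume}.
\end{proof}

The posterior thus concentrates on the models with the smallest
learning coefficient. The next lemma collects the bounds that come from
counting dimensions, in the spirit of \citet[Section 7.3]{Watanabe}.

\begin{lemma}
\label{lem:count}
Let $k\le j\le l\le p$.
\begin{enumerate}[label=\rm(\roman*)]
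\item If the differential of $(\psi,\Lambda)\mapsto\Sigma$ in
  $\model_j$ has rank at least $r$ at every preimage of $\Sigma_0$ with
  $\psi\ge0$, then $2\lambda_j\ge r$.
\item We have $2\lambda_k\le d_k$ and
  $V_l(\eps)\gtrsim\eps^{(l-k)(p-k)/2}V_k(\eps)$.
\item If the solutions of rank $j$ with $\psi>0$ contain a smooth
  manifold of dimension $r$, then
  $2\lambda_l\le d_j-r+(l-j)(p-j)/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), use $r$ entries of $\Sigma$ as local coordinates and cover the
compact preimage by finitely many such charts.

For the other parts, let $A\subseteq B(\eps)$ be a set of pairs of rank
$j$ on which $x_j\ge c$. Append eigenvalues $x_{j+1},\dots,x_l$ in
$(0,\eps)$ with arbitrary orthogonal eigenvectors. The resulting pairs
lie in $B(2\eps)$. Integrating~\eqref{eq:spectral} over the $s=l-j$ new
eigenvalues gives $\eps$ to the power
$s(p-l+1)/2+\binom s2=s(p-j)/2$. So for small $\eps$,
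\begin{equation}
  \label{eq:append}
  V_l(2\eps)\gtrsim\eps^{(l-j)(p-j)/2}\int_A\gamma\,d\psi\,d\nu_j .
\end{equation}
The pairs of rank $j$ form a $d_j$-dimensional manifold, on which
$d\psi\,d\nu_j$ has a smooth positive density by~\eqref{eq:chart}. A
$c\eps$-neighborhood of a compact piece of an $r$-dimensional manifold
of solutions thus has mass of order $\eps^{d_j-r}$. This proves (iii).
A single solution of rank $k$ in $\model_k$ gives $2\lambda_k\le d_k$
in the same way; under~\ref{P1} it may lie on the boundary of the
orthant.

Finally, let $A$ consist of all pairs of rank $k$ in $B(\eps)$,
restricted to $\min_a\psi_a\ge\tau$ under~\ref{P2}. For small $\eps$ we
have $x_k\ge c$ on $A$, since otherwise a limit point would place
$\Sigma_0$ in $\model_{k-1}$. Now~\eqref{eq:append} and
Lemma~\ref{lem:volume} complete the proof of (ii).
\end{proof}

\section{Removing one factor}
\label{sec:remove}

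Occam's razor requires an upper bound on the prior mass of the larger
model. We obtain it by sorting parameter values according to the
strength $\eta$ of their weakest factor. At resolutions finer than
$\eta$, the model has at least $d_j-j$ regular directions, whatever its
singularities may be. At resolutions coarser than $\eta$, the weakest
factor is invisible and can be removed.

To iterate this argument we need weighted measures. For $a\ge0$, let
\[
  \mu_{j,a}(d\psi,dS)=(x_1\cdots x_j)^a\,\gamma(\psi)\,d\psi\,\nu_j(dS),
  \qquad V_{j,a}(\eps)=\mu_{j,a}(B(\eps)).
\]
Then $V_{j,0}=V_j$, and $V_{j,a}(\eps)\lesssim V_j(\eps)$ for bounded
$\eps$.

\begin{proposition}
\label{prop:remove}
Let $1\le j\le p$ and $a\ge0$. There is a constant $C$ such that, for
$0<\eps\le1$,
\begin{equation}
  \label{eq:remove}
  V_{j,a}(\eps)\lesssim\sum_\eta
  \Big(\frac\eps\eta\Big)^{d_j-j}\,\eta^{(p-j+1)/2+a}\;
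  V_{j-1,a+1/2}(C\eta),
\end{equation}
where $\eta$ runs through those of the numbers $\eps,2\eps,4\eps,\dots$
that are at most $C$.
\end{proposition}

\begin{proof}
\emph{Step 1: passing from resolution $\eps$ to resolution $\eta$.} We
claim that for bounded $\eta\ge\eps$,
\begin{equation}
  \label{eq:spread}
  \mu_{j,a}\big(B(\eps)\cap\{\eta/2<x_j\le\eta\}\big)\lesssim
  (\eps/\eta)^{d_j-j}\,\mu_{j,a}\big(B(2\eta)\cap\{x_j\le2\eta\}\big).
\end{equation}
Fix a set $I$ of $j$ indices with complement $J$. Let $A$ be the part
of the set on the left on which $\det S_{II}$ is the largest principal
$j\times j$ minor. It suffices to bound $\mu_{j,a}(A)$.

Write $S=\Lambda\Lambda^T$ and
$R=S_{JI}S_{II}^{-1}=\Lambda_J\Lambda_I^{-1}$. By Cramer's rule, the
entries of $R$ lie in $[-1,1]$ on $A$. Since $S=TS_{II}T^T$, where $T$
stacks the identity matrix on $R$, the smallest eigenvalue of $S_{II}$
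is at least $x_j/\|T\|^2\ge c\eta$.

Put $\Sigma=\Psi+S$ and
\begin{equation}
  \label{eq:y}
  y=(\Sigma_{II},\Sigma_{IJ},\diag\Sigma_{JJ}).
\end{equation}
This vector has $\binom{j+1}2+j(p-j)+(p-j)=d_j-j$ coordinates. The
change of variables from $(\psi_I,S_{II},S_{IJ},\psi_J)$ to
$(\psi_I,y)$ is triangular with Jacobian one. On $A$, every coordinate
of $y$ is within $\eps$ of its value at $\Sigma_0$.

Let $\delta>0$ be a small constant. Keep $\psi_I$ fixed and translate
$y$ by a vector whose entries lie in $[0,\delta^2\eta]$ for the first
two blocks of~\eqref{eq:y} and in $[\delta\eta,2\delta\eta]$ for the
third. Start from a point of $A$. The blocks $S_{II}$ and $S_{IJ}$ move
by $O(\delta^2\eta)$, so along the way $S_{II}$ stays positive definite
and $R$ stays bounded. Because
\[
  dS_{JJ}=dS_{JI}\,R^T+R\,dS_{IJ}-R\,dS_{II}\,R^T,
\]
the whole matrix $S$ moves by $O(\delta^2\eta)$. For small $\delta$
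this has three consequences. First, every coordinate of
$\psi_J=\diag(\Sigma_{JJ}-S_{JJ})$ increases. Second, $\det S_{II}$ and
$x_1,\dots,x_j$ change by factors between $1/2$ and $2$. Third, the new
point lies in $B(2\eta)\cap\{x_j\le2\eta\}$.

By~\eqref{eq:monotone} and~\eqref{eq:chart}, each translate of $A$
therefore has measure at least $c\,\mu_{j,a}(A)$. Translation vectors
taken from a grid of mesh $3\eps$ give disjoint translates, and there
are at least $c(\eta/\eps)^{d_j-j}$ of them. This
proves~\eqref{eq:spread}.

\emph{Step 2: deleting the weakest factor.} We claim that
\begin{equation}
  \label{eq:delete}
  \mu_{j,a}\big(B(2\eta)\cap\{x_j\le2\eta\}\big)\lesssim
  \eta^{(p-j+1)/2+a}\,V_{j-1,a+1/2}(4\eta).
\end{equation}
Setting $x_j$ to zero maps the set on the left into $B(4\eta)$. Using
$x_i-x_j\le x_i$ in~\eqref{eq:spectral}, the density of the eigenvalues
under $\mu_{j,a}$ is at most a constant times
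\[
  x_j^{(p-j-1)/2+a}\cdot\prod_{i<j}x_i^{(p-j)/2+a+1/2}
  \prod_{i<i'<j}(x_i-x_{i'}).
\]
The two products form the eigenvalue density of $\mu_{j-1,a+1/2}$.
Integrating over $x_j\in(0,2\eta]$ and over the last eigenvector
gives~\eqref{eq:delete}.

To finish, split $B(\eps)$ into the part where $x_j\le\eps$ and the
parts where $\eta/2<x_j\le\eta$, for $\eta=2\eps,4\eps,\dots$. Apply
\eqref{eq:delete} with $\eta=\eps$ to the first part, and apply both
steps to the others.
\end{proof}

\begin{corollary}
\label{cor:recursion}
For every $\Sigma_0$ of order $k$ and every $k<j\le p$,
\[
  \lambda_j\ge\min\Big\{\frac{d_j-j}2,\;
  \lambda_{j-1}+\frac{p-j+1}4\Big\}.
\]
\end{corollary}

\begin{proof}
Take $a=0$ in~\eqref{eq:remove}, and use
$V_{j-1,1/2}\lesssim V_{j-1}$ and Lemma~\ref{lem:volume}. Up to
logarithmic factors the terms of the sum form a geometric sequence,
which is largest at one of its two ends.
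\end{proof}

\section{Large-sample properties}
\label{sec:large}

In this section $\Sigma_0$ is any positive definite matrix of order
$k$, and the priors satisfy~\ref{P1} or~\ref{P2}. We will use that
$d_j-j=\binom{p+1}2-\binom{p-j}2$ is nondecreasing in $j\le p$.

\subsection{Consistency}

\begin{theorem}
\label{thm:consistent}
If $k<l\le K$ and $d_l-d_k>l$, then the posterior probability of
$\{\model_k,\dots,\model_{l-1}\}$ tends to one almost surely. In
particular, if $p\ge2k+2$, then $P(\model_k\,|\,\Y)\to1$ almost surely.
\end{theorem}

\begin{proof}
Models with fewer than $k$ factors are negligible by
Lemma~\ref{lem:marginal}. Let
$\lambda_*=\min\{\lambda_k,\dots,\lambda_{l-1}\}$. For $j\ge l$,
Lemma~\ref{lem:count}(ii) gives
\[
  d_j-j\ge d_l-l>d_k\ge2\lambda_*.
\]
By Corollary~\ref{cor:recursion} and induction on $j$, we get
$\lambda_j>\lambda_*$ for all $j\ge l$. The first claim now follows
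from Lemma~\ref{lem:marginal}. The second is immediate if $K=k$.
Otherwise take $l=k+1$ and note that $d_{k+1}-d_k=p-k$.
\end{proof}

\subsection{Exact order of the Bayes factor}

With somewhat more variables, the singularities at $\Sigma_0$ benefit
the true model and the larger model by exactly the same amount.

\begin{theorem}
\label{thm:rate}
If $k<l\le K$ and $p\ge2k+l+2$, then
\[
  \lambda_l=\lambda_k+\frac{(l-k)(p-k)}4,\qquad m_l=m_k,
\]
and consequently
\begin{equation}
  \label{eq:bf}
  \log\frac{L(\model_l)}{L(\model_k)}
  =-\frac{(l-k)(p-k)}4\log n+O_p(1).
\end{equation}
If $K>k$ and $p\ge3k+3$, then
$\log\{1-P(\model_k\,|\,\Y)\}=-\frac{p-k}4\log n+O_p(1)$.
\end{theorem}

\begin{proof}
For $j=k+t$ with $0\le t\le l-k$, put
\[
  \rho_j=2\lambda_k+\tfrac12\,t\,(p+l-2k-t).
\]
We show by induction on $j$ that, for $\eps$ in any bounded interval,
\begin{equation}
  \label{eq:induction}
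  V_{j,(l-j)/2}(\eps)\lesssim\eps^{\rho_j}(1+|\log\eps|)^{m_k-1}.
\end{equation}
Only small $\eps$ need attention. For $j=k$ the bound follows from
Lemma~\ref{lem:volume}. For $j>k$, apply~\eqref{eq:remove} with
$a=(l-j)/2$. Since $\rho_{j-1}+(p-j+1)/2+a=\rho_j$, the induction
hypothesis gives
\[
  V_{j,a}(\eps)\lesssim\eps^{\rho_j}(1+|\log\eps|)^{m_k-1}
  \sum_\eta(\eps/\eta)^{d_j-j-\rho_j}.
\]
Now $2\lambda_k\le d_k$ and $d_j-d_k=t(p-k)-\binom t2$, so
\begin{equation}
  \label{eq:margin}
  d_j-j-\rho_j\ge\tfrac12\,t\,(p-l-1)-k>0 .
\end{equation}
The sum over $\eta$ is therefore bounded, and~\eqref{eq:induction}
follows.

For $j=l$, the bound reads
$V_l(\eps)\lesssim\eps^{(l-k)(p-k)/2}V_k(\eps)$. The reverse inequality
is in Lemma~\ref{lem:count}(ii). This determines $\lambda_l$ and $m_l$,
and Lemma~\ref{lem:marginal} yields~\eqref{eq:bf}.

For the last claim take $l=k+1$. Then~\eqref{eq:margin} shows that
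$d_j-j>2\lambda_{k+1}$ for all $j\ge k+1$. By
Corollary~\ref{cor:recursion} and induction, $\lambda_j>\lambda_{k+1}$
for all $j>k+1$. Hence $\model_{k+1}$ dominates the posterior mass
outside $\model_k$.
\end{proof}

\subsection{Connection to the singular BIC}

Let $\SBIC$ be computed with all multiplicities equal to one and with
the coefficients
\begin{equation}
  \label{eq:table}
  \lambda_{ij}=\frac{d_j}2+\frac{(i-j)(p-j)}4,\qquad j\le i\le K.
\end{equation}
For $p=6$ and $K=3$ these are the numbers used by \cite{DP}. Their
Proposition~4.2, in the numbering of the arXiv version, states that
\begin{equation}
  \label{eq:sbic}
  \SBIC(\model_i)=\sup_{\Sigma\in\model_i}\log P(\Y\,|\,\Sigma)
  -\lambda_{ik}\log n+o_p(1),\qquad i\ge k,
\end{equation}
under three conditions. Likelihood ratios between true models are
bounded in probability. Those of false against true models decay
exponentially. The $\lambda_{ij}$ are strictly increasing in each
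index.

\begin{corollary}
\label{cor:sbic}
Suppose that $\Sigma_0$ is not in the closure of $\model_{k-1}$, which
is automatic under~\ref{P1} or if $k=0$. Then $\SBIC$ selects
$\model_k$ with probability tending to one. If moreover $k<l\le K$ and
$p\ge2k+l+2$, then
\[
  \SBIC(\model_l)-\SBIC(\model_k)
  =\log L(\model_l)-\log L(\model_k)+O_p(1).
\]
\end{corollary}

\begin{proof}
The maximized log-likelihood of a true model lies between the values at
$\Sigma_0$ and at $\hat\Sigma$, which differ by $O_p(1)$. False models
are at positive distance from $\Sigma_0$. The increments
of~\eqref{eq:table} in $i$ and in $j$ are $(p-j)/4>0$ and
$(p-i+1)/4>0$. So~\eqref{eq:sbic} applies, which gives the first claim.
Comparing it with~\eqref{eq:bf} gives the second.
\end{proof}

\section{Failure of Occam's razor}
\label{sec:failure}

We say that $\model_k$ is \emph{identified and regular} at $\Sigma_0$
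if three conditions hold. There is exactly one solution of rank at most
$k$. It has rank $k$ and $\psi>0$. The parametrization has a
differential of the maximal rank $d_k$ there. In this case
$\lambda_k=d_k/2$, by Lemma~\ref{lem:count}.

\begin{theorem}
\label{thm:failure}
Let $k\ge18$, $q=\lceil\sqrt{2k}\,\rceil+1$, $p\ge k+q$ and
$k<l\le K$. In each of the following cases there is a matrix $\Sigma_0$
of order $k$ at which $\model_k$ is identified and regular, and at
which the stated conclusion holds for all priors satisfying~\ref{P1}
or~\ref{P2}.
\begin{enumerate}[label=\rm(\roman*)]
\item If $d_l-d_k\le k-5q$, the posterior probability of fewer than $l$
  factors tends to zero almost surely. For $l=k+1$ the condition reads
  $p\le2k-5q$.
\item If $p\le2k+l-4q$, then $\lambda_l-\lambda_k<(l-k)(p-k)/4$, so
  that~\eqref{eq:bf} fails.
\end{enumerate}
\end{theorem}

The theorem will follow from Proposition~\ref{prop:construction}. We
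first describe a device that makes the solutions explicit.

\subsection{Eliminating variables}

Split the variables into a set $H$ of \emph{hubs} and its complement
$J$. For $S=\Sigma_0-\Psi$, let
\[
  W=S_{JJ}-S_{JH}S_{HH}^{+}S_{HJ},
\]
where $+$ denotes the pseudo-inverse. The matrix $S$ is positive
semidefinite if and only if $S_{HH}$ and $W$ are, and $S_{JH}$ vanishes
on the kernel of $S_{HH}$. In that case
$\rank S=\rank S_{HH}+\rank W$. The vector $F=\off(W)$ of off-diagonal
entries of $W$ depends on $\psi$ only through $\psi_H$.

\begin{lemma}
\label{lem:hubs}
Let $\Sigma_0$ have order $k=|H|$, and let $j\ge k$. Suppose that
$S_{HH}$ is invertible in every solution of rank at most $j$.
\begin{enumerate}[label=\rm(\roman*)]
\item If $dF$ has rank at least $r$ at each of these solutions, then
  the differential in Lemma~\ref{lem:count}(i) has rank at least
  $d_k-k+r$. Hence $2\lambda_j\ge d_k-k+r$.
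\item Let $\Omega$ be a small compact neighborhood of the set of all
  $\psi_H$ that occur in solutions of rank $k$. Let $\Omega_0$ be a
  small neighborhood of one such point whose solution has $\psi>0$.
  Then, for small $\eps$,
  \[
    \vol\{\psi_H\in\Omega_0:|F|\le c\eps\}\lesssim
    \frac{V_k(\eps)}{\eps^{d_k-k}}\lesssim
    \vol\{\psi_H\in\Omega:|F|\le C\eps\}.
  \]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $Z$ be the $p\times(p-k)$ matrix that stacks
$-S_{HH}^{-1}S_{HJ}$ on the identity. The columns of $S$ indexed by $H$
span the orthogonal complement of the range of $Z$, and they lie in the
range of $\Lambda$. Varying $\Lambda$ therefore produces every
symmetric matrix $X$ with $Z^TXZ=0$. These form a space of dimension
$d_k-p$. Varying $\psi$ produces the diagonal matrices $X$. On them the
map $X\mapsto Z^TXZ$ equals $-dW$, which has rank $p-k+\rank dF$.
Adding the two dimensions gives the claim.

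(ii) Use the coordinates $(\psi_H,y)$ from~\eqref{eq:y} with $I=H$. By
compactness they are valid on all of $B(\eps)$ for small $\eps$. The
density of $\mu_{k,0}$ is bounded there, and it is bounded away from
zero near a solution with $\psi>0$. Let $y_0$ be the value of $y$ at
$\Sigma_0$. The entries of $\Sigma-\Sigma_0$ not recorded in $y-y_0$
equal $-F(\psi_H)+O(|y-y_0|)$. Integrating over $y$ gives the claim.
\end{proof}

\subsection{A regular solution with a larger competitor}

The construction uses a classical consequence of the Perron--Frobenius
theorem; see \cite{Shapiro} for its role in factor analysis. If all
off-diagonal entries of a symmetric $q\times q$ matrix are negative,
then its smallest eigenvalue is simple. If such a matrix is positive
semidefinite, its rank is thus at least $q-1$.

Our hubs include triplets of variables. Each triplet can save one
factor, but only by forcing this sign pattern on $W$. When all triplets
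do so, the savings almost make up for the high rank of $W$, and the
error variances of the remaining hubs become free.

\begin{proposition}
\label{prop:construction}
Let $q\ge6$, $1\le s\le q-2$ and $h=q-1-s$. Suppose that
$3h\le k\le\binom q2$ and $p\ge k+q$. Then there is a matrix $\Sigma_0$
of order $k$ such that
\begin{enumerate}[label=\rm(\alph*)]
\item $\model_k$ is identified and regular at $\Sigma_0$;
\item $2\lambda_j\ge d_k-3h$ for $k\le j<k+s$;
\item the solutions of rank $k+s$ with $\psi>0$ contain a smooth
  manifold of dimension $k-2q+3s+2$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: ingredients.} Put $N=k-3h$. We first choose vectors
$u_1,\dots,u_N\in\R^q$ and matrices $U_1,\dots,U_h\in\R^{q\times2}$,
all with positive entries, such that the linear map
\begin{equation}
  \label{eq:injective}
  (t_1,\dots,t_N,M_1,\dots,M_h)\mapsto
  \off\Big(\sum_at_au_au_a^T+\sum_bU_bM_bU_b^T\Big)
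\end{equation}
is injective. Here the $t_a$ are real and the $M_b$ are symmetric
$2\times2$ matrices.

The complete graph on $q$ vertices contains $h\le q-2$ edge-disjoint
triangles. For $q\ge7$ take $\{i,i+1,i+3\}$ modulo $q$, and for $q=6$
take $123$, $145$, $246$, $356$. Give $U_b$ the rows $(1,0)$, $(0,1)$,
$(1,1)$ on the $b$th triangle and zero rows elsewhere. Then the map is
injective in $(M_1,\dots,M_h)$. This property is Zariski open, so it
also holds for some $U_b$ with positive entries, and it forces
$\rank U_b=2$. The vectors $\off(uu^T)$ with $u>0$ span a space of
dimension $\binom q2\ge k$, so suitable $u_a$ can be added one at a
time.

Choose $\theta>0$ so small that each matrix $U_bU_b^T/(3\theta)$ is
entrywise larger than
\[
  A=\sum_au_au_a^T+\frac1{1+3\theta}\sum_bU_bU_b^T .
\]
Let $E$ be a $2\times3$ matrix whose rows are orthonormal and
orthogonal to $\one=(1,1,1)^T$.

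\emph{Step 2: the covariance matrix.} The $k$ hubs consist of $N$
single variables and $h$ triplets. The set $J$ consists of $q$
\emph{base} variables and $p-k-q$ isolated variables. The nonzero
off-diagonal entries of $\Sigma_0$ are as follows.
\begin{itemize}
\item Among the base variables they are those of $A$.
\item Between the base variables and single hub $a$ they form the
  vector $u_a$.
\item Between the base variables and triplet $b$ they form the matrix
  $U_bE$.
\item Within each triplet they equal $-\theta$.
\end{itemize}
Call a positive semidefinite matrix $S$ with these off-diagonal entries
a \emph{completion}. We analyze all completions and choose the diagonal
of $\Sigma_0$ at the end. The isolated variables only add a diagonal
block to $W$, which cannot lower the rank. We set this block to zero,
as it must be in a completion of rank $k$, and from now on write $W$
for the base block.

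In a completion, single hub $a$ has a positive diagonal entry, which we
write as $1/t_a$. The block of a triplet has the form
\[
  G(z)=3\theta E^TE+\diag(z),\qquad z\in\R^3 .
\]
A null vector of $G(z)$ must be annihilated by $U_bE$, so it is a
multiple of $\one$. Since $G(z)\one=z$, there are two cases. Either
$z=0$ and $G(z)$ has rank two, and we call the triplet \emph{collapsed}.
Or $G(z)$ is positive definite, and then $\one^Tz>0$. Put
$M_b=EG(z)^+E^T$. For a collapsed triplet, $M_b=I_2/(3\theta)$.
Otherwise $M_b$ is positive definite, and block inversion gives
\begin{equation}
  \label{eq:star}
  M_b^{-1}=3\theta I_2+E\Big(\diag(z)-\frac{zz^T}{\one^Tz}\Big)E^T .
\end{equation}
In all cases,
\begin{equation}
  \label{eq:W}
  W=D+A-\sum_at_au_au_a^T-\sum_bU_bM_bU_b^T ,
\end{equation}
where the diagonal matrix $D$ is free.

\emph{Step 3: a collapsed triplet forces rank at least $k+s$.} Suppose
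that $v\ge1$ triplets are collapsed. For each other triplet, write
$M_b$ as a positive multiple of $I_2$ plus a positive semidefinite
matrix of rank at most one. Then $W=W'-P$, where $P$ is positive
semidefinite of rank at most $h-v$. By the choice of $\theta$, all
off-diagonal entries of $W'$ are negative. As $W'=W+P$ is positive
semidefinite, its rank is at least $q-1$. Therefore
\[
  \rank S\ge(k-v)+(q-1)-(h-v)=k+s .
\]

\emph{Step 4: completions of smaller rank.} By Step~3, a completion of
rank less than $k+s$ has $S_{HH}$ invertible. Its rank is thus at least
$k$, with equality only if $W=0$. By the injectivity
of~\eqref{eq:injective}, $W=0$ means that $D=0$, $t_a=1$ and
$M_b^{-1}=(1+3\theta)I_2$ for all $a$ and $b$.

The matrix in parentheses in~\eqref{eq:star} annihilates $\one$. Hence
$M_b^{-1}$ and the three numbers $z_iz_{i'}/\one^Tz$, $i<i'$, determine
each other by an invertible affine map. The required value of $M_b$
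corresponds to all three numbers being $1/3$, which holds only for
$z=\one$. So there is exactly one completion of rank $k$.

At $z=\one$, the logarithms of the three numbers have the Jacobian
matrix $\frac23\one\one^T-I_3$, with eigenvalues $1,-1,-1$. Together
with the injectivity of~\eqref{eq:injective}, this shows that $dF$ has
rank $k$ at the completion of rank $k$. At every other completion with
invertible $S_{HH}$, varying the $t_a$ alone shows that $dF$ has rank
at least $N=k-3h$.

\emph{Step 5: the competitor.} Collapse all triplets. Then $W$ has
negative off-diagonal entries for all positive $t_a$. Its smallest
eigenvalue is simple, so it is a smooth function of $(t,D)$, and it
increases at unit rate when a multiple of the identity is added to $D$.
Its zero set is thus a nonempty smooth manifold of dimension
\[
  N+q-1=k-2q+3s+2 .
\]
Each point of this manifold is a completion of rank
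$(k-h)+(q-1)=k+s$.

Finally, choose the diagonal of $\Sigma_0$ so large that $\psi>0$ at
the completion of rank $k$ and on an open piece of this manifold. Then
$\Sigma_0$ is positive definite of order $k$, and (c) holds. Claims (a)
and (b) follow from Step~4 and Lemma~\ref{lem:hubs}(i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:failure}]
The choice of $q$ and the bound $k\ge18$ give $q\ge7$ and
$3(q-2)\le k\le\binom q2$.

(i) Put $s=l-k$. If $s\ge q-1$, then
$d_l-d_k\ge q+(q-1)+\dots+2>k$, contrary to the assumption. So
Proposition~\ref{prop:construction} applies. By its parts (b) and (c)
and Lemma~\ref{lem:count}(iii),
\[
  2\lambda_l\le d_l-(k-2q+3s+2)<d_k-3q<2\lambda_j,\qquad k\le j<l .
\]
Now apply Lemma~\ref{lem:marginal}.

(ii) Take $s=1$. Then $2\lambda_k=d_k$, and Lemma~\ref{lem:count}(iii)
with $j=k+1$ gives
\[
  2(\lambda_l-\lambda_k)-\frac{(l-k)(p-k)}2
  \le\frac{p-l+1}2-(k-2q+5)<0 .\qedhere
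\]
\end{proof}

\begin{example}
For $s=1$, the construction has $\lambda_{k+1}<\lambda_k$ as soon as
$p-k<k-2q+5$. The choice $q=6$, $k=14$, $p=20$ gives
$2\lambda_{14}=209$ and $2\lambda_{15}\le215-7=208$, as announced in
Example~\ref{ex:intro}. The larger model need not be overparametrized.
For $q=7$, $k=18$ and $p=26$ we get $2\lambda_{18}=341$ and
$2\lambda_{19}\le340$, while $d_{19}=349<\binom{27}2$.
\end{example}

Theorems~\ref{thm:consistent} and~\ref{thm:failure} together determine
how many superfluous factors the posterior can retain.

\begin{corollary}
\label{cor:phase}
Let $\alpha>0$ be a non-integer, and let $(k,p)$ run through a sequence
with $p\to\infty$ and $k/(p-k)\to\alpha$. Take $K=p$ and priors
satisfying~\ref{P1} or~\ref{P2}. For each sufficiently large $p$, the
following holds almost surely as $n\to\infty$. At every $\Sigma_0$ of
order $k$, the posterior concentrates on
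$\{k,\dots,k+\lfloor\alpha\rfloor\}$ factors. At some $\Sigma_0$ of
order $k$, it concentrates on exactly $k+\lfloor\alpha\rfloor$ factors.
\end{corollary}

\begin{proof}
For fixed $s$ we have $(d_{k+s}-d_k)/k\to s/\alpha$. Apply
Theorem~\ref{thm:consistent} with $l=k+\lfloor\alpha\rfloor+1$. If
$\alpha>1$, apply also Theorem~\ref{thm:failure}(i) with
$l=k+\lfloor\alpha\rfloor$.
\end{proof}

\section{Which learning coefficients occur}
\label{sec:universal}

Theorem~\ref{thm:rate} determines the difference of two learning
coefficients without determining either. We now show that the
individual coefficients are as varied as those of arbitrary polynomial
models. The encoding of arithmetic follows the pattern of the
universality theorem of \cite{Mnev}. Schur complements were used by
\cite{TVZ} in hardness proofs for related matrix decomposition
problems.

Let $f:\R^r\to\R^{r'}$ be a nonzero polynomial map with $f(0)=0$. By
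resolution of singularities there is a pair $(\lambda_f,m_f)$ such that
\begin{equation}
  \label{eq:f}
  \vol\{w\in O:|f(w)|\le\eps\}\asymp
  \eps^{2\lambda_f}\log(1/\eps)^{m_f-1}
\end{equation}
for all sufficiently small neighborhoods $O$ of the origin.

\begin{theorem}
\label{thm:universal}
For every such $f$ there is a $k$ with the following property. For all
sufficiently large $p$, some $p\times p$ matrix $\Sigma_0$ of order $k$
has, under both~\ref{P1} and~\ref{P2},
\[
  \lambda_k=\frac{d_k-r}2+\lambda_f,\qquad m_k=m_f .
\]
\end{theorem}

\begin{proof}
After rescaling $w$, we may assume that~\eqref{eq:f} holds for all
neighborhoods $O\subseteq[-2,2]^r$. Since $4xy=(x+y)^2-(x-y)^2$, the
map $f$ can be computed from the inputs $w_1,\dots,w_r$ in finitely
many steps. Each step defines a new quantity $w_b$ as a linear
combination of earlier ones or as the square of an earlier one. Add $r$
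steps that compute $-w_1,\dots,-w_r$.

\emph{Hubs.} For each quantity $w_a$ introduce a single hub, whose
diagonal entry in $S$ we write as $1/t_a$, and put $w_a=t_a-1$. A linear
step is then an affine equation in the $t_a$. So is the requirement
that an output of $f$ vanish.

For each step $w_b=w_a^2$ introduce a pair of hubs with covariance
$-1$. Suppose that their block in $S$ is positive definite, and let $M$
be its inverse. Then $\det M=M_{12}$. So
$(M_{11},M_{12})\in(0,\infty)^2$ are smooth coordinates for the two
diagonal entries of the block, and $M_{22}=(M_{12}^2+M_{12})/M_{11}$.
The three affine equations
\[
  M_{11}=1,\qquad M_{12}-t_a=0,\qquad M_{22}-3t_a-t_b=-2
\]
determine $M$ and express that $w_b=w_a^2$. All other covariances
between hubs are zero.

\emph{Base variables.} Each equation now has the form
$\sum_ac_at_a=c_0$ or $M_{\sigma\sigma'}+\sum_ac_at_a=c_0$. Give it two
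base variables $i$ and $i'$ with covariance $c_0$. Single hub $a$ has
covariance $1$ with $i$ and covariance $c_a$ with $i'$. If
$M_{\sigma\sigma'}$ occurs, then member $\sigma$ of that pair has
covariance $1$ with $i$, and member $\sigma'$ has covariance $1$ with
$i'$. The other covariances between pairs of hubs and $i,i'$ are zero.
Then $W_{ii'}$ is the residual of the equation.

For any other two base variables, add a single \emph{slack} hub that
has covariance $1$ with both and is otherwise uncorrelated. Its
coordinate $t$ enters only the corresponding entry of $F$, with
coefficient $-1$. Choose the covariance of these two base variables so
that this entry vanishes when all coordinates $t$, $M_{11}$ and
$M_{12}$ equal one. At that point $w=0$ and $F=0$. Let $k$ be the total
number of hubs. Add any number of isolated variables, and choose the
diagonal of $\Sigma_0$ so large that this point, with $W=0$, is a
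solution with $\psi>0$.

\emph{The volume.} Every single hub has a nonzero covariance with the
base variables. For every pair, the covariances with the base variables
form a matrix of rank two, because of the first and third equations of
the pair. Hence $S_{HH}$ is invertible in every solution, $\Sigma_0$
has order $k$, and Lemma~\ref{lem:hubs}(ii) applies.

Order the $k$ coordinates as in the computation, with the slack hubs
last. Each of the $k-r$ coordinates other than the inputs has its own
entry of $F$. Up to sign, this entry is that coordinate minus a smooth
function of earlier ones. We may thus use these $k-r$ entries and the
inputs $w=(w_1,\dots,w_r)$ as coordinates. The remaining nonzero
entries of $F$ belong to the outputs. On $\Omega$ they equal $-f(w)$ up
to an error bounded by a constant times the norm of the $k-r$ entries.

A solution of rank $k$ has $1+w_i>0$ and $1-w_i>0$ for each input. We
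may therefore take $\Omega$ so small that $w\in[-2,2]^r$ on it.
By~\eqref{eq:f}, both volumes in Lemma~\ref{lem:hubs}(ii) are of order
$\eps^{k-r+2\lambda_f}\log(1/\eps)^{m_f-1}$, which proves the claim.
\end{proof}

\begin{remark}
At the matrices of Theorem~\ref{thm:universal}, formula~\eqref{eq:sbic}
and Lemma~\ref{lem:marginal} give
\[
  \log L(\model_k)-\SBIC(\model_k)
  =(r/2-\lambda_f)\log n+(m_f-1)\log\log n+O_p(1).
\]
By Corollary~\ref{cor:sbic}, the same error appears in every model
$\model_l$ with $k<l\le p-2k-2$, and it cancels from the Bayes factors
between these models.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

For the priors considered here, Occam's razor holds at every covariance
matrix when there are slightly more than two variables per factor. It
can fail when there are slightly fewer. The cause of the failure is a
large family of solutions of higher rank, far from the true parameter.
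It cannot be detected from the Fisher information of the true model.

\subsection*{\rm\em Consequences for information criteria}

The two properties that \cite{DP} sought for $\SBIC$ are in conflict at
the matrices of Theorem~\ref{thm:failure}(i). There, any score that
approximates the log-marginal likelihoods of the true models to within
$o_p(\log n)$ is inconsistent, whereas $\SBIC$ is consistent. The
genericity assumption can thus not be removed in general by improving
the criterion. When $p\ge2k+l+2$, on the other hand, genericity is not
needed for the comparison of $\model_k$ and $\model_l$. The single
table~\eqref{eq:table} gives the correct order of the Bayes factor.

\subsection*{\rm\em The exceptional matrices}

By Doob's theorem, the matrices at which the posterior is inconsistent
form a null set in $\model_k$ whenever $\model_k$ is not of full
dimension. Our examples are built for the purpose, and they have more
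factors per variable than is usual in applications.
Theorem~\ref{thm:consistent} shows that the latter feature is
unavoidable. We have located both thresholds only up to $O(\sqrt k)$,
and we do not know their exact values.

\subsection*{\rm\em Other priors and growing dimension}

Our comparison uses that the prior for the loadings is locally
comparable to Lebesgue measure on unconstrained matrices. It does not
cover priors with atoms or poles at zero, nor the triangular prior of
\cite{LW}, which depends on the ordering of the variables. All limits
are taken with $p$ and $\Sigma_0$ fixed. It would be useful to know how
the constants in Proposition~\ref{prop:remove} behave when $p$ grows
with $n$.

\end{document}
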